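# Peer Review When Every Product Must Be Reviewed: Limits on Effort and the Window Matching Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer review mechanism of Xiao, Dörfler and van der Schaar, good reviewing earns a high rating, and a high rating earns a good reviewer. Their baseline matching rule disciplines the lowest-rated agent by threatening to leave her product unreviewed. A course or a journal usually cannot make this threat. We ask how much review quality survives without it, for the rules they call *desirable*: those with equal workloads and an expected benefit that is concave and nondecreasing in one's own rating.

We answer this question for linear benefits and power costs with a common exponent, in large populations with finitely many types, each holding a positive share. Call an agent's *capability* the quality she supplies when the threat is available. Suppose that every product is reviewed and that all agents are offered asymptotically the same terms. With quadratic costs, the best mean quality in a conjectural equilibrium is then asymptotically **the mean capability minus the lowest capability**. In particular, identical agents sustain no effort. The optimum is attained by an explicit *window rule*, which needs no knowledge of the agents and is desirable at every rating profile for all concave increasing benefits. The loss in quality per review vanishes in the limit if any fixed fraction of products may go unreviewed.

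## 1 Introduction

Online courses, conferences and journals ask their participants to evaluate each other's work. Reviewing is costly and usually unpaid, so the designer must find some other reward. Xiao, Dörfler and van der Schaar [1] pay for reviews with reviews. They rate each agent on her past reviewing and send her own product to a reviewer with a similar rating. This addresses both unknown capabilities (adverse selection) and hidden effort (moral hazard).

The scheme needs a punishment at the bottom. Under the baseline rule of [1], an agent whose rating falls below all the others risks receiving no review. But homework has to be graded, and an eligible paper has to be refereed. *How much review quality can be sustained if every product must be reviewed, whatever its author's rating?*

Under this *full coverage* requirement, the harshest punishment is to be assigned the worst reviewer. As that reviewer improves, the punishment weakens for everyone else. A second difficulty is that the matching probabilities must form a doubly stochastic matrix with zero diagonal at every rating profile, while each agent's benefit stays concave in her own rating. The baseline rule equalizes workloads when every rating is shared, but not in general.

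We obtain the following results. All but the second assume linear benefits and marginal costs proportional to $q^r$, where $q$ is review quality. We write $\bar a$ and $a_{\min}$ for the mean and the lowest capability.

- **An upper bound.** If a desirable rule has full coverage and offers all agents the same terms in equilibrium, then mean quality is at most
$$V=\bar a\,(1-a_{\min}/\bar a)^{1/r}. \tag{1}$$
This holds for any number of agents, even if the designer knows all their functions (Theorem 1). For quadratic costs, $V=\bar a-a_{\min}$.
- **An exactly desirable rule.** The window rule is desirable at every rating profile, for all concave increasing benefits at once, and can be run with full coverage (Theorem 2).
- **Optimality.** Suppose that there are $N$ agents of finitely many types, each holding a positive share. The window rule then attains $V$ and offers equal terms, both up to $O(\sqrt{\log N/N})$ (Theorem 3). From suitable initial ratings, the best response dynamics reach this outcome to the same accuracy (Theorem 4).
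- **The source of the loss.** In such populations, dropping either full coverage or equal terms brings mean quality arbitrarily close to $\bar a$ (Theorem 3 and Proposition 2). No desirable rule exceeds $\bar a$.

For this family of agents and the class of desirable rules, the results settle asymptotically the problem of the best matching rule left open in [1]. They also give heterogeneity a new role. In [1] it is an obstacle to the designer. With full coverage and equal terms, there is no effort without it.

Section 2 discusses related works, and Section 3 presents the model. Section 4 proves limits for general rules, and Section 5 designs the window rule. Section 6 gives an illustration, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Incentives in Peer Review and Repeated Matching

The model, the equilibrium concept and the notion of a desirable rule come from [1]. That work compares the baseline rule with two extensions, but gives no bound over all desirable rules. Later mechanisms for repeated task matching [2] and for academic reviewing [3] reward effort with payments. Here the assignment of reviewers is the only instrument. We know of no earlier work that determines the optimal quality in this model under full coverage.

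### 2.2 Pre-Match Investment and Contests

In models of pre-match investment [4]–[6], agents invest to attract better partners, and the investments benefit those partners. It is understood there that incentives at the bottom of the market depend on the risk of staying unmatched. The need for someone to break the budget in a team goes back to Holmström [7]. The works [4]–[6] study competitive or assortative matching, whereas we optimize over random matching rules and compute the resulting loss. Contest design [8] and allocation under majorization constraints [9] do optimize over rules, with an exogenous stock of prizes. Our prizes, including the worst one, are produced by the contestants.

### 2.3 Shadows and Random Partitions

Our rule combines known devices. Removing from a distribution a quantile interval with a prescribed mean, and repeating, is the *shadow* construction of Beiglböck and Juillet [10, Section 2.3], [11]. Guo, Juillet and Tang [12] run it in a random order. Splitting agents into groups that evaluate each other is standard in strategyproof peer assessment [13], [14], and setting one group's terms from the other group's data is the idea of random sampling auctions [15]. Our contribution is the choice of the means, which makes the rule desirable at every profile, and the proof that this choice is optimal.

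## 3 Model

### 3.1 Basic Setup

There are $N\ge2$ agents. Agent $i$ has a rating $\theta_i\ge0$. We write $\bar\theta$, $\theta_{\min}$ and $\theta_{\max}$ for the mean, minimum and maximum of the profile $\theta$, and likewise for other vectors.

In each period every agent submits a product. A **matching rule** assigns to each profile a nonnegative matrix $P(\theta)$ with zero diagonal and row sums at most 1. The entry $P_{ij}$ is the probability that $j$ reviews $i$'s product.

Effort determines quality one-to-one in [1], so we let reviewer $i$ choose her quality $q\in[0,q_i^{\max}]$ directly, at cost $C_i(q)$. Her rating then becomes $(1-\mu)\theta_i+\mu q$, where $\mu\in(0,1)$ is the step size. She gains $b_i(q)$ from receiving a review of quality $q$, and 0 from receiving none.

**Assumption 1 (Cost and Benefit).** Each $C_i$ is strictly convex and continuously differentiable, with $C_i(0)=C_i'(0)=0$. Each $b_i$ is continuous, concave and strictly increasing, with $b_i(0)=0$.

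This follows from the assumptions of [1] and is in force throughout.

### 3.2 Information

The designer publishes the list of ratings with multiplicities, but without identities. In [1] the multiplicities are omitted, and Proposition 1 explains why we need them. Our rules use no information about costs or benefits. Our upper bounds also cover rules that use such information or treat agents by name.

### 3.3 Payoffs and Equilibrium

Given the others' ratings, agent $i$'s **benefit curve** and **quality curve** are
$$B_i(x)=\sum_{j\ne i}P_{ij}(x,\theta_{-i})\,b_i(\theta_j),\qquad X_i(x)=\sum_{j\ne i}P_{ij}(x,\theta_{-i})\,\theta_j .$$
They describe what she expects to receive if her rating is $x$.

**Definition 1 (Desirable Matching Rules [1]).** A rule is *desirable with workload* $M\in(0,1]$ if, at every profile, each $B_i$ is concave and nondecreasing on $[0,\infty)$ and each column of $P$ sums to $M$. It has *full coverage* if $M=1$.

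Under full coverage $P$ is doubly stochastic. By the Birkhoff–von Neumann theorem it is a lottery over permutations, and we implement it that way. Every agent then writes and receives exactly one review per period.

As in [1], agent $i$ has a discount factor $\delta_i\in(0,1)$. She conjectures that her future value is affine in her next expected benefit, with coefficient $\alpha_i>0$. Her best response $Q_i(\theta)$ maximizes
$$\delta_i\alpha_i\,B_i\big((1-\mu)\theta_i+\mu q\big)-(1-\delta_i)\,M\,C_i(q).$$

**Definition 2 (Conjectural Equilibrium [1]).** A profile $\theta$ is a *conjectural equilibrium* (CE) if $Q_i(\theta)=\theta_i$ for all $i$.

We omit the intercept of the conjecture. It does not affect choices and can always be set to make the conjecture correct.

Put $w_i=\delta_i\alpha_i\mu/(1-\delta_i)$ and $x=(1-\mu)\theta_i+\mu q$. Under a desirable rule, $q$ is the best response if and only if
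$$w_iB_i'(x+)\le M\,C_i'(q)\le w_iB_i'(x-). \tag{2}$$
The first inequality is dropped if $q=q_i^{\max}$, and the second if $q=0$.

### 3.4 The Design Problem Formulation

The designer chooses a desirable rule and a CE to maximize the mean quality $\bar\theta$. We solve this problem for the following family.

**Assumption 2 (Linear Benefits and Power Costs).** There is a common $r>0$ such that $b_i(q)=v_iq$ and $C_i'(q)=\kappa_iq^r$, with $v_i,\kappa_i>0$. The *capability* $a_i=(w_iv_i/\kappa_i)^{1/r}$ is at most $q_i^{\max}$.

Quadratic costs correspond to $r=1$. Condition (2) becomes
$$X_i'(x+)\le M\,(q/a_i)^r\le X_i'(x-). \tag{3}$$
When every rating is shared, the baseline rule of [1] gives $X_i(x)=\min\{x,\theta_{\max}\}$ and workload 1. So if every capability is shared, $\theta=a$ is an equilibrium of that rule. In this sense $a_i$ is the quality that agent $i$ supplies when reviews can be withheld.

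The next definition makes "equal terms" precise.

**Definition 3 (Even-Handedness).** A CE is *$\varepsilon$-even-handed* if $|X_i(x)-X_j(x)|\le\varepsilon$ for all $i,j$ and all $x\in[0,\theta_{\max}]$.

The baseline rule with shared ratings has this property with $\varepsilon=0$. The property also holds for any anonymous rule under which changing one agent's rating moves another's quality curve by at most $\varepsilon$. Indeed, the multisets $\theta_{-i}$ and $\theta_{-j}$ differ in at most one entry.

## 4 Limits on Equilibrium Review Quality

Define the **floor** of a profile as $f=\theta_{\min}$ if $M=1$, and as $f=0$ if $M<1$. For $\bar\theta>0$, let
$$s(\theta)=M-f/\bar\theta .$$
This number limits the marginal reward that can be offered to all agents at once.

**Lemma 1 (Incentive Budget).** *With linear benefits, every desirable rule satisfies, at every profile with $\bar\theta>0$,*
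$$\sum_{i:\,\theta_i>0}\theta_i\,X_i'(\theta_i-)\le s(\theta)\sum_i\theta_i .$$

**Theorem 1 (Upper Bounds).** *Suppose that Assumption 2 holds, and let $\theta$ be a CE of a desirable rule.*

1. *We have $\bar\theta\le\bar a$.*
2. *Under full coverage, $\bar\theta\,(\bar\theta/\bar a)^r\le\bar\theta-\theta_{\min}$.*
3. *Under full coverage, if $\theta$ is $\varepsilon$-even-handed, then $\bar\theta\le V+\omega(\varepsilon)$. Here $V$ is given by (1), the function $\omega$ depends only on $r$, $a_{\min}$ and $a_{\max}$, and $\lim_{\varepsilon\downarrow0}\omega(\varepsilon)=\omega(0)=0$.*

*Proof:* See Appendix A for both statements.

**Remark 1 (The Worst Review).** Part 2 needs no fairness condition. For $r=1$ it gives $\theta_{\min}\le\bar\theta(1-\bar\theta/\bar a)\le\bar a/4$. So under full coverage, some reviewer always delivers at most a quarter of the mean capability. Mean quality can approach $\bar a$ only if the worst review becomes worthless.

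## 5 Design of Matching Rules

### 5.1 Limitations of Existing Matching Rules

At the profile $(3,2,1)$, the baseline rule gives workloads $\frac12,\frac32,\frac12$ and leaves the last product unreviewed half the time. A repair must also give up two other features of the design in [1]: the common initial rating, and the disregard of multiplicities.

**Proposition 1.** *Consider a desirable rule with full coverage.*

1. *If all agents start with the same rating, they exert zero effort in every period.*
2. *Suppose that, on profiles where every rating is shared, the matching probabilities between rating levels depend only on the list of distinct ratings. Then any CE in which each rating is held by at least three agents is $\theta=0$.*

*Proof:* See Appendix C.

### 5.2 Design of the Window Matching Rule

Fix $M\in(0,1]$ and let $N=2n$. Put the agents in a uniformly random order and cut the list into two halves. Apply the following steps twice, once with each half as the *authors* and the other half as the *reviewers*.

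1. **Form the pool.** Give each reviewer $j$ a slot of length $M$ and value $\theta_j$. Add an empty slot of length $(1-M)n$ and value 0. Arrange the slots by increasing value, with the empty slot first and ties broken by the random order. This defines a nondecreasing step function $z$ on $[0,n]$.
2. **Set the slope.** Let $\bar z$ be the mean of $z$, and let $m$ be the reviewers' mean rating. Put $\sigma=(\bar z-\int_0^1z)/m$, or $\sigma=0$ if $m=0$. Since $\bar z=Mm$, we have $0\le\sigma\le M$.
3. **Serve the authors in order.** A *window* is an interval of length 1 in the remaining pool. Let $L_k$ and $U_k$ be the means of the lowest and the highest window when the $k$th author is served. If her rating is $x$, she takes the leftmost window whose mean is
$$\min\{L_k+\sigma x,\ U_k\}. \tag{4}$$
Her window is removed and the gap is closed.

The required window exists because the mean varies continuously with the position. We define $P_{ij}$ as the expected length of the part of $j$'s slot taken by $i$.

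If $N$ is odd, set aside one agent chosen uniformly at random. Apply the rule to the others and multiply their probabilities by $1-\frac1{N-1}$. Fill the off-diagonal entries of her row and column with $\frac M{N-1}$.

**Theorem 2 (Desirability).** *For every $N\ge2$ and $M\in(0,1]$, the window rule is anonymous, and it is desirable with workload $M$ for all benefit functions satisfying Assumption 1.*

*Proof:* See Appendix B.

To see why the slope is right, take $M=1$ and suppose that the two halves look alike. The first author is offered $\theta_{\min}+s(\theta)x=\bar\theta+s(\theta)(x-\bar\theta)$. These offers shrink the ratings toward their mean, so the windows use up the interior of the pool first. The worst and the best reviewers remain available until almost the end. Nearly every author therefore faces the slope $s(\theta)$, the largest common slope that Lemma 1 allows.

#### 5.2.1 Optimality

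**Assumption 3 (Large Population).** The capabilities take values in a fixed finite set of *types*. Each type is held by at least $\lambda_0N$ agents, where $\lambda_0>0$ is fixed.

Write $\rho=\sqrt{\log N/N}$. Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $N$ or on the period $t$.

**Theorem 3 (Optimality).** *Suppose that Assumptions 2 and 3 hold, and fix $M$. For all large $N$, the window rule has an $O(\rho)$-even-handed CE in which, for every $i$,*
$$\theta_i=\begin{cases}a_i\,(1-a_{\min}/\bar a)^{1/r}+O(\rho),&M=1,\\ a_i+O(\rho),&M<1.\end{cases}$$
*Hence, by Theorem 1:*

- *for $M=1$, its mean quality $V+O(\rho)$ is optimal up to $o(1)$ among all $o(1)$-even-handed CEs of desirable rules with full coverage;*
- *for $M<1$, its mean quality $\bar a+O(\rho)$ is optimal up to $O(\rho)$ among all CEs of all desirable rules.*

*Proof:* See Appendix C.

**Remark 2 (The Last Unreviewed Products).** The limiting optimum under equal terms is $\bar a$ for every $M<1$ and falls to $V$ at $M=1$. The entire loss comes from guaranteeing the last few reviews.

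#### 5.2.2 The Choice of Initial Ratings

By Proposition 1, a designer with full coverage must create some dispersion at the start. Two initial ratings suffice, and they need not be related to the capabilities.

**Theorem 4 (Reaching the Optimum).** *Suppose that Assumptions 2 and 3 hold, with $M=1$ and $a_{\min}<a_{\max}$. Let the initial profile $\theta^0$ take two fixed values $0<h<H$, with at least $\lambda_0N$ agents of each type at each value. Assume that $H\ge a_{\max}$ and $h/\bar\theta^0\le a_{\min}/\bar a$. For all large $N$, the best response dynamics under the window rule satisfy, for all $i$ and $t\ge0$,*
$$\theta_i^t=a_i\,(1-a_{\min}/\bar a)^{1/r}+O\big((t+1)(1-\mu)^t+\rho\big).$$

*Proof:* See Appendix C.

Thus the ratings become proportional to the capabilities, up to $O(\rho)$. We do not claim exact convergence for finite $N$.

### 5.3 An Extension with Unequal Terms

Even-handedness cannot be removed from Theorem 1. Fix $M\in(0,1)$, and suppose that the agents are divided by name into $2n$ *insiders* and $2n(1-M)$ *outsiders*. Send each outsider's product to a uniformly random insider. Run the window rule with parameter $M$ on the insiders, but replace the empty slot of each pool by one slot per outsider, with length $\frac12$ and value equal to her rating.

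**Proposition 2.** *This rule is desirable and has full coverage. Suppose that Assumption 2 holds and that the insiders satisfy Assumption 3. For large $n$, there is a CE in which every outsider has rating 0 and every insider $i$ has rating $M^{1/r}a_i+O(\rho)$.*

*Proof:* See Appendix C.

For $M$ near 1, mean quality is near $\bar a$. However, the guarantee of a review is now empty, since a few products receive reviews of quality zero.

## 6 Illustrative Results

The simulations in [1] use ten equally large types with quadratic costs. If their benefit function is replaced by a linear one, type $k$ has capability proportional to $k^3$. Suppose that the designer admits only the stronger types. The table gives the limiting optimal qualities from Theorem 3, in units where $a_k=k^3$.

| Types admitted | 1–10 | 4–10 | 7–10 | 9–10 | 10 |
|---|---|---|---|---|---|
| Reviews may be withheld: $\bar a$ | 302.5 | 427 | 646 | 864.5 | 1000 |
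| Full coverage, equal terms: $\bar a-a_{\min}$ | 301.5 | 363 | 303 | 135.5 | 0 |

In the whole population, full coverage is almost free. Mild selection raises quality, but strong selection lowers it. The two best types together sustain less than half the mean quality of the unselected population.

## 7 Conclusion

We determined the cost of guaranteeing a review to every product, for desirable rules with equal terms, linear benefits, power costs and large populations of finitely many types. The optimal mean quality is multiplied by $(1-a_{\min}/\bar a)^{1/r}$, and the window rule attains it without knowing the agents.

The window rule remains desirable for all concave increasing benefits, but the optimal rule for strictly concave benefits or general costs is open. So is the corresponding question for agents who anticipate how the others' ratings will respond to their own.

## Appendix A: Proof of Results in Section 4

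*Proof of Lemma 1:* Concavity gives $\theta_iX_i'(\theta_i-)\le X_i(\theta_i)-X_i(0)$ when $\theta_i>0$, and the right side is zero when $\theta_i=0$. The column sums give $\sum_iX_i(\theta_i)=MN\bar\theta$.

Also $X_i(0)\ge f$. This is trivial for $M<1$. For $M=1$, row $i$ of $P(0,\theta_{-i})$ is a probability distribution on the other agents. Summing over $i$ gives the bound $N(M\bar\theta-f)=s(\theta)\sum_i\theta_i$. ∎

*Proof of Theorem 1:* We may assume $\bar\theta>0$. Put $y=\bar\theta/\bar a$. Jensen's inequality with weights $a_i/(N\bar a)$, condition (3) and Lemma 1 give
$$MN\bar a\,y^{r+1}\le M\sum_ia_i(\theta_i/a_i)^{r+1}\le\sum_{i:\,\theta_i>0}\theta_iX_i'(\theta_i-)\le N(M\bar\theta-f).$$
This proves parts 1 and 2.

For part 3, put $p=\theta_{\min}/a_{\min}$ and
$$\Delta=\max\Big\{\sqrt\varepsilon/a_{\min},\ \max_{0\le u\le1}\big[(u^r+2\sqrt\varepsilon)^{1/r}-u\big]\Big\}.$$
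We claim that $y\le p+\Delta$. If $p\ge1$, this follows from part 1. Otherwise, let $j$ have the lowest rating, so that $\theta_j<a_{\min}\le q_j^{\max}$. If $\theta_i>\theta_j+\sqrt\varepsilon$, then (3), concavity and even-handedness give
$$\Big(\frac{\theta_i}{a_i}\Big)^r\le\frac{X_i(\theta_i)-X_i(\theta_j)}{\theta_i-\theta_j}\le X_j'(\theta_j+)+2\sqrt\varepsilon\le p^r+2\sqrt\varepsilon .$$
If $\theta_i\le\theta_j+\sqrt\varepsilon$, then $\theta_i/a_i\le p+\sqrt\varepsilon/a_{\min}$. In both cases $\theta_i\le a_i(p+\Delta)$, and summing proves the claim.

Part 2 reads $y^{r+1}\le y-(a_{\min}/\bar a)p$. With $y_0=V/\bar a$, the claim yields
$$y\,(y^r-y_0^r)\le\Delta .$$
For each $\eta\in(0,1]$, the left side has a positive minimum on the compact set $\{(y,y_0)\in[0,1]^2:y-y_0\ge\eta\}$. Since $\Delta$ vanishes at $\varepsilon=0$ and tends to 0 with $\varepsilon$, part 3 follows. ∎

## Appendix B: Properties of the Window Rule

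*Proof of Theorem 2:* Anonymity is immediate. Let $N$ be even and fix the order. Each author takes total length 1 from a pool that does not contain her slot, and the $n$ windows exhaust the pool. Hence the diagonal is zero, the rows sum to at most 1, and the columns sum to $M$.

Let agent $i$ be the $k$th author of her half, and let $z_k$ be the pool that remains at her turn. The slope $\sigma$ depends only on the other half. The pool $z_k$ depends only on the other half and on the earlier authors. So neither depends on her own rating. Put
$$Y(v)=\int_v^{v+1}z_k,\qquad W(v)=\int_v^{v+1}b_i(z_k).$$
Both functions are continuous and piecewise linear, with
$$Y'(v)=z_k(v+1)-z_k(v),\qquad W'(v)=b_i(z_k(v+1))-b_i(z_k(v)).$$
Where $Y'=0$, also $W'=0$. Elsewhere, $W'/Y'$ is the slope of the chord of $b_i$ over $[z_k(v),z_k(v+1)]$. This slope is nonnegative. It is nonincreasing in $v$, because $b_i$ is concave and both endpoints are nondecreasing in $v$.

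Thus $W=\psi\circ Y$ for a concave nondecreasing function $\psi$ on $[L_k,U_k]$. The agent's benefit at rating $x$ is $\psi(\min\{L_k+\sigma x,U_k\})$, which is concave and nondecreasing. Averaging over orders preserves both properties.

For odd $N$, the columns again sum to $M$ and the rows to at most 1. The agent set aside has a constant curve. Every other curve is multiplied by a positive number and shifted by a constant. ∎

For $\lambda\in(0,1)$, call a profile **$\lambda$-regular** if:

- all ratings lie in $[\lambda,1/\lambda]$;
- each rating that occurs is held by at least $\lambda N$ agents;
- $\theta_{\max}-\theta_{\min}\ge\lambda$ in the case $M=1$.

For such profiles $s(\theta)\ge\min\{M,\lambda^3\}$. Define
$$g(\theta)=(s(\theta)/M)^{1/r}\in(0,1].$$
The function $g$ is invariant under scaling of $\theta$. It is Lipschitz in the maximum norm on $\lambda$-regular profiles, with a constant $\Lambda$ that does not depend on $N$.

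**Lemma 2.** *Fix $\lambda$, $M$ and $r$. There are $c,K_1>0$ such that, for all large $N$, the window rule has the following properties at every $\lambda$-regular profile.*

1. *Uniformly in $i$ and $x\in[0,\theta_{\max}+c]$, we have $X_i(x)=f+s(\theta)x+O(\rho)$, and the one-sided derivatives of $X_i$ equal $s(\theta)+O(\rho)$.*
2. *Under Assumption 2, if $a_ig(\theta)\le\theta_{\max}+c/2$, then $|Q_i(\theta)-a_ig(\theta)|\le K_1\rho$.*

*Moreover, under Assumption 2, $Q$ is continuous on the set of positive profiles.*

*Proof:* Write $s=s(\theta)$, and first let $N=2n$.

*Step 1: The ideal pool has slack.* Let $Z$ be the quantile function of the ratings on $[0,1]$. Define the ideal offers $T=f+sZ$. Define the ideal pool $Z_M$ to be 0 for $u<1-M$, and $Z((u-1+M)/M)$ otherwise. Both functions have mean $M\bar\theta$. We claim that, for some $c_1=c_1(\lambda,M)>0$,
$$G(u):=\int_0^u(T-Z_M)=\int_u^1(Z_M-T)\ \ge\ c_1u(1-u). \tag{5}$$

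For $M=1$, we have $T-Z=(1-s)(\bar\theta-Z)$ and $1-s=\theta_{\min}/\bar\theta\ge\lambda^2$. Let $A_-$ and $A_+$ be the means of $Z$ on $[0,u]$ and $[u,1]$. Then $G(u)=(1-s)u(1-u)(A_+-A_-)$. Each extreme rating has mass at least $\lambda$, so
$$A_+-Z(u)\ge\lambda(\theta_{\max}-Z(u)),\qquad Z(u)-A_-\ge\lambda(Z(u)-\theta_{\min}).$$
Hence (5) holds with $c_1=\lambda^4$.

For $M<1$, we have $G(u)=M\int_v^uZ$, where $v=\max\{0,(u-1+M)/M\}$. This is at least $\lambda\min\{Mu,(1-M)(1-u)\}$. Hence (5) holds with $c_1=\lambda M(1-M)$.

Dividing (5) by $1-u$ and letting $u\uparrow1$ also gives
$$f+s\,\theta_{\max}\le\theta_{\max}-c_1. \tag{6}$$

*Step 2: Most splits inherit the slack.* Call the split *balanced* if, in each half, the share of every rating is within $\rho$ of its share in the population. By Hoeffding's inequality [17], a share in a sample of size $n$ drawn without replacement deviates by more than $\rho$ with probability at most $2e^{-2n\rho^2}=2/N$. There are at most $1/\lambda$ distinct ratings, so the split is balanced with probability $1-O(1/N)$.

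Fix a balanced split and one half as the authors. For some $\beta=\beta(\lambda,M)>0$ and all large $N$:

- the pool $z$ equals $f$ on its first $\beta n$ units and $\theta_{\max}$ on its last $\beta n$ units;
- each of the two extreme ratings is held by at least $\beta n$ authors;
- $T$ and $Z_M$ are constant on $(0,\beta)$ and on $(1-\beta,1)$.

In particular, $L_1=f$, $U_1=\theta_{\max}$ and $\sigma=M-f/m=s+O(\rho)$.

Call $y_j=f+\sigma\theta_j$ the *target* of author $j$. We claim that, for a large enough constant $K_0$, every set $S$ of $\ell$ authors with $1\le\ell\le(1-K_0\rho)n$ satisfies
$$\int_1^{\ell+1}z\ <\ \sum_{j\in S}y_j\ <\ \int_{n-1-\ell}^{n-1}z. \tag{7}$$

Put $u=\ell/n$. The mean of the $\ell$ smallest targets is $\frac1u\int_0^uT+O(\rho)$, and the mean of $z$ on $[1,\ell+1]$ is $\frac1u\int_0^uZ_M+O(\rho)$. Both estimates are uniform in $\ell$. For $u\le\beta/2$, this is because all the functions involved are constant on the relevant ranges. For $u>\beta/2$, it is because the sorted targets and the pool, rescaled to $[0,1]$, are within $O(\rho)$ of $T$ and $Z_M$ in $L^1$.

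By (5), the first mean exceeds the second by at least $c_1(1-u)-O(\rho)$. This is positive when $K_0$ is large, which proves the left inequality in (7). The right one follows in the same way from the $\ell$ largest targets and $G(1-u)$.

*Step 3: The ends of the pool survive.* We show by induction that, for $k\le(1-K_0\rho)n$, the $k$th author receives exactly her target and her window lies in $[1,n-1]$ in the original coordinates. Finite sets of points are ignored. The argument is the block argument familiar from parking functions [16].

By the induction hypothesis, both end units are intact, so $L_k=f$ and $U_k=\theta_{\max}$. By (7) with $\ell=1$, her target is below $U_k$, so she receives it.

In the original coordinates, the $j$th window has the form $I_j\setminus(I_1\cup\dots\cup I_{j-1})$ for a closed interval $I_j$. Let $J$ be the component of $I_1\cup\dots\cup I_k$ that contains $I_k$. It is a disjoint union of $\ell\le k$ windows. So it has length $\ell$, and $\int_Jz$ is a sum of $\ell$ targets.

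If $J$ began before 1, monotonicity of $z$ would give $\int_Jz\le\int_1^{\ell+1}z$. If it ended after $n-1$, we would have $\int_Jz\ge\int_{n-1-\ell}^{n-1}z$. Both contradict (7), which completes the induction.

*Step 4: The curves.* An agent's position within her half is uniform and independent of the split. So with probability $1-O(\rho)$, her function (4) is $\min\{f+\sigma x,\theta_{\max}\}$ with $\sigma=s+O(\rho)$. By (6), the minimum is attained strictly by the first term for $x\le\theta_{\max}+c_1/2$ and large $N$. On the remaining event, (4) has values in $[0,1/\lambda]$ and slopes in $[0,1]$. Averaging proves part 1 for even $N$.

For odd $N$, deleting one agent leaves a $(\lambda/2)$-regular profile with the same extremes and changes $s$ by $O(1/N)$. The adjustment for that agent changes values and slopes by $O(1/N)$. So part 1 holds for all large $N$, after decreasing $c$.

*Step 5: Best responses.* Since $X_i$ has slopes at most $M$, condition (3) shows that the maximizer over all $q\ge0$ is at most $a_i$. The bound $q_i^{\max}$ is therefore irrelevant.

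Let $K\rho$ bound the slope error in part 1, and put $q^\pm=a_i((s\pm2K\rho)/M)^{1/r}$. The hypothesis of part 2 bounds $a_i$ by a constant, so $q^\pm=a_ig(\theta)+O(\rho)$. For large $N$, both qualities lead to a next rating at most $\theta_{\max}+c$. By part 1, the agent's concave objective is increasing at $q^-$ and decreasing at $q^+$. This proves part 2.

*Step 6: Continuity.* Fix the order. On positive profiles, $\sigma$ and $z_1=z\in L^1$ depend continuously on $\theta$. If $z_k$ does, then so do $L_k$, $U_k$ and the mean (4). Along a convergent sequence of profiles, every limit point of the window positions then has the limiting mean.

If two positions $v<v'$ have the same mean, then $z_k$ is constant on $(v,v'+1)$, and both leave the same $z_{k+1}$. Hence $z_{k+1}$ is continuous in $\theta$ as well. It follows that $X_i(x)$ is jointly continuous in $x$ and $\theta$. The best response is unique, so it is continuous by Berge's maximum theorem. ∎

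## Appendix C: Proof of the Remaining Results in Section 5

*Proof of Proposition 1:* For part 1, suppose that all ratings are equal. Under full coverage, every benefit curve is then constant. All agents choose $q=0$, and their ratings remain equal.

For part 2, let $\theta$ be such a CE. Let $\nu$ be the row vector of multiplicities of its distinct ratings, and let $\Pi$ be the matrix of matching probabilities between rating levels. Unit workloads give $\nu\Pi=\nu$. Moving one agent from any level to any other keeps the list of ratings and keeps every rating shared. So the resulting multiplicity vectors are also fixed by $\Pi$. Together with $\nu$ they span the whole space, and hence $\Pi$ is the identity.

Let $j$ have the lowest rating. Then $B_j(\theta_{\min})=b_j(\theta_{\min})\le B_j(0)$, so $B_j$ is constant on $[0,\theta_{\min}]$. By (2), this forces $\theta_{\min}=0$. Now (2) gives $B_j'(0+)=0$, so $B_j$ vanishes identically. Since $B_j(\theta_{\max})=b_j(\theta_{\max})$, we get $\theta_{\max}=0$. ∎

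*Proof of Theorem 3:* If $M=1$ and there is only one type, then $\theta=0$ is the required CE. Otherwise, $g^*=g(a)$ is bounded away from 0 uniformly in $N$. We must find a CE within $O(\rho)$ of $g^*a$.

Choose $\lambda,d>0$, independent of $N$, such that every profile that is constant on types and within distance $d$ of $g^*a$ is $\lambda$-regular. Let $c$ and $K_1$ be given by Lemma 2. We have $g(g^*a)=g^*$, and $g$ is Lipschitz. So after decreasing $d$, all these profiles satisfy $a_{\max}g(\theta)\le\theta_{\max}+c/2$. Define
$$D=\{\tau a+e:\ |\tau-g^*|\le\Lambda K_1\rho,\ \ e\text{ constant on types},\ \ \|e\|_\infty\le K_1\rho\}.$$
This set is compact and convex. For large $N$ it lies within distance $d$ of $g^*a$.

Take $\theta=\tau a+e\in D$. Since $g(\tau a)=g^*$, we have $|g(\theta)-g^*|\le\Lambda K_1\rho$. By Lemma 2, $Q(\theta)=g(\theta)a+e'$ with $\|e'\|_\infty\le K_1\rho$. By anonymity and (3), $e'$ is constant on types.

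Thus $Q$ maps $D$ continuously into itself, and Brouwer's theorem gives a CE in $D$. By part 1 of Lemma 2, this CE is $O(\rho)$-even-handed. ∎

*Proof of Theorem 4:* The dynamics are $\theta^{t+1}=(1-\mu)\theta^t+\mu Q(\theta^t)$. Call the set of agents with a given type and initial rating a *class*. By anonymity and (3), every $\theta^t$ is constant on classes. Put $g^*=g(a)$, $u_t=(1-\mu)^t$ and
$$\tau_0=0,\qquad\tau_{t+1}=(1-\mu)\tau_t+\mu\,g(\theta^t),\qquad\hat\theta^t=u_t\theta^0+\tau_ta,\qquad\hat g_t=g(\hat\theta^t).$$
All classes are nonempty, so the extremes of $\hat\theta^t$ are $u_th+\tau_ta_{\min}$ and $u_tH+\tau_ta_{\max}$. Therefore
$$s(\hat\theta^t)=s(a)+\frac{u_t\,(\bar\theta^0a_{\min}/\bar a-h)}{u_t\bar\theta^0+\tau_t\bar a}. \tag{8}$$
The numerator is nonnegative, and $\tau_t/u_t$ is nondecreasing. Hence $\hat g_t$ is nonincreasing and at least $g^*$.

Choose $\lambda>0$, independent of $N$, such that every profile $u\theta^0+\tau a+e$ is $\lambda$-regular whenever $u,\tau\ge0$, $g^*/2\le u+\tau\le1$, and $e$ is constant on classes with $\|e\|_\infty\le\lambda$. We prove by induction that, for large $N$,
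$$\|\theta^t-\hat\theta^t\|_\infty\le K_1\rho\qquad\text{and}\qquad|g(\theta^t)-\hat g_t|\le\Lambda K_1\rho. \tag{9}$$

The first bound holds at $t=0$. Suppose that it holds at time $t$, and that both bounds hold at all earlier times. The number $\tau_t$ is a weighted sum of the earlier values $g(\theta^k)$, with total weight $1-u_t$. So
$$(1-u_t)(\hat g_t-\Lambda K_1\rho)\le\tau_t\le1-u_t .$$
Thus $\theta^t$ and $\hat\theta^t$ are $\lambda$-regular, which gives the second bound at time $t$. Since $H\ge a_{\max}$ and $\hat g_t\le1$, we also have
$$\theta^t_{\max}\ge u_tH+\tau_ta_{\max}-K_1\rho\ge a_{\max}\,g(\theta^t)-O(\rho).$$
Part 2 of Lemma 2 now gives $\|Q(\theta^t)-g(\theta^t)a\|_\infty\le K_1\rho$. The error $\theta^{t+1}-\hat\theta^{t+1}$ is a convex combination of this error and $\theta^t-\hat\theta^t$. So the first bound holds at time $t+1$.

By (8) and (9), $g(\theta^t)=g^*+O(u_t+\rho)$. Hence
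$$|\tau_{t+1}-g^*|\le(1-\mu)|\tau_t-g^*|+O(u_t+\rho),$$
and so $\tau_t=g^*+O((t+1)u_t+\rho)$. Substituting this into $\hat\theta^t$ and using (9) completes the proof. ∎

*Proof of Proposition 2:* The outsiders' slots have total length $(1-M)n$ in each pool, as required. Each outsider has workload $\frac12+\frac12=1$. Each insider has workload $M$ from insiders and $1-M$ from outsiders. The outsiders' curves are constant. The proof of Theorem 2 applies to the insiders' curves, because $\sigma\ge0$ and neither $\sigma$ nor an insider's remaining pool depends on her own rating. So the rule is desirable with full coverage.

An outsider's best response is 0. When all outsiders have rating 0, the insiders face the curves of the window rule with parameter $M$. Their workload is now 1, and
$$(q/a_i)^r=M\big(q/(M^{1/r}a_i)\big)^r .$$
So their conditions (3) are those of the window rule with workload $M$ and capabilities $M^{1/r}a_i$. Theorem 3 provides the CE. ∎
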